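# An accelerated symplectic gradient adjustment method with optimal query complexity for monotone two-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symplectic gradient adjustment (SGA) method uses the gradients and the mixed second derivatives of a two-player game, but not the players' own Hessians. We determine what this information is worth for monotone games with bounded own Hessians and Lipschitz mixed derivatives. Given the problem constants, an accelerated SGA method reaches residual $\varepsilon$ with $O(\varepsilon^{-7/10})$ gradient evaluations and $O(\varepsilon^{-2/5})$ evaluations of the mixed derivatives, independently of the dimension. Each step solves an affine variational inequality, whose cost is not counted. For small $\varepsilon$ and large dimension, we prove a lower bound that matches the total number of evaluations up to an absolute constant, even for zero-sum games and randomized methods. For deterministic methods, it persists when the whole game Hessian is Lipschitz. Deterministic methods that use only gradients need order $\varepsilon^{-1}$ evaluations in large dimension, so secant updates cannot replace the mixed derivatives there.

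**MSC (2020):** 90C33, 90C47, 90C60, 91A10, 47H05

## 1 Introduction

Nash equilibrium (NE) problems with differentiable losses arise in machine learning, control and engineering design. We consider two players with closed convex strategy sets $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$, and seek $(x_*,y_*)\in X\times Y$ such that
$$f(x_*,y_*)=\min_{x\in X}f(x,y_*),\qquad g(x_*,y_*)=\min_{y\in Y}g(x_*,y).$$
With $w=(x,y)$, the game gradient, the game Hessian and its mixed part are
$$F=\begin{pmatrix}\partial_xf\\ \partial_yg\end{pmatrix},\qquad H=\begin{pmatrix}\partial^2_{xx}f&\partial^2_{xy}f\\ \partial^2_{yx}g&\partial^2_{yy}g\end{pmatrix},\qquad B=\begin{pmatrix}0&\partial^2_{xy}f\\ \partial^2_{yx}g&0\end{pmatrix}.$$
The antisymmetric part of $H$ is $A=(B-B^T)/2$.

The iteration $w_{k+1}=w_k-\eta F(w_k)$ may spiral or cycle. To correct this, the SGA method [3] multiplies $F$ by $I-\tau A$, and competitive gradient descent [15] multiplies it by $(I+\eta B)^{-1}$. Both use $B$ and ignore the diagonal blocks of $H$. Vater, Foglia, Colao and Borzì [16] prove convergence results for SGA and propose a low-rank variant, LRSGA, in which $B$ is approximated by secant updates.

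Their work raises two questions. How much faster can an equilibrium be computed when the mixed derivatives are available? Can gradients alone reproduce the gain? We answer both in the sense of worst-case complexity for monotone games in large dimension.

Suppose that the diagonal blocks of $H$ are bounded by $L$, that $B$ is $M$-Lipschitz, and that an equilibrium lies within distance $R$ of the starting point. For a target residual $\varepsilon$, put
$$\kappa=\frac{LR}{\varepsilon},\qquad Q=\frac{MR^2}{\varepsilon},\qquad h=1+Q^{2/5}.\tag{1.1}$$
We construct an accelerated SGA (ASGA) method that uses $O(h+\sqrt{\kappa h})$ evaluations of $F$ and $O(h)$ evaluations of $B$ (Theorem 4.4). No bound on the size of $B$ is required. We also prove that, in large dimension and for $\kappa$ above an absolute constant, every method needs $\Omega(\min\{\kappa,\sqrt{\kappa h}\})$ queries (Theorem 5.3). Hence, for all sufficiently small $\varepsilon$, the complexity is
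$$\Theta\big(L^{1/2}M^{1/5}R^{9/10}\,\varepsilon^{-7/10}\big),$$
with no logarithmic gap.

The table places this result among the known ones. It refers to deterministic methods, large dimension, and monotone games whose whole Hessian is bounded and Lipschitz.

| Information per query | Number of queries | Source |
|---|---|---|
| $F$ | $\Theta(\varepsilon^{-1})$ | [18] |
| $F$ and the diagonal blocks of $H$ | $\Theta(\varepsilon^{-1})$ | [18], Remark 5.4 |
| $F$ and $B$ | $\Theta(\varepsilon^{-7/10})$ | this work |
| $F$ and $H$ | $\varepsilon^{-2/5}$ up to logarithms | [13, 19], on compact sets |

To our knowledge, no bound better than $O(\varepsilon^{-1})$ was known for the third line. The accelerated methods of [7, 8, 11] require a splitting of $F$ into a convex gradient and a monotone remainder, which is not given here. The quasi-Newton method of [9] improves on the first-order rate only once the iteration count is large compared with the dimension.

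Our method builds on several known ideas. Freezing the antisymmetric part is a tool of analysis in [16], and here it becomes part of the algorithm. Acceleration with an implicit skew term appears in [7], and restricting subproblems to balls in [6]. Predicting proximal points with square-summable errors is the mechanism behind the recent second-order rates; see [19] and the account in [2] of the method of X. Zhang et al. Our final phase uses accumulative regularization [1, 10].

The lower bound follows the framework of zero chains and hidden rotations [5, 14], with quadratic chains between nonlinear links as in [12]. Its main ingredient is a link that acts bilinearly near the equilibrium, is invisible before it is reached, and preserves convexity–concavity. For gradient-only methods, a geometric mean similar to $\sqrt{\kappa h}$ occurs in the upper bound of [17]; see also the recent preprint [20] on nonlinear coupling. We claim no priority for consequences of our construction in that setting.

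Section 2 defines the class of games and a local model of $F$. Section 3 describes the ASGA method, and Section 4 bounds its complexity. Section 5 proves the lower bound. Conclusions and open questions close the paper.

## 2 Nash equilibria of monotone games and the frozen model

Norms are Euclidean or spectral. We write $H\succeq\mu I$ if $\langle Hz,z\rangle\ge\mu\|z\|^2$ for all $z$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants. We put $K=X\times Y$, with normal cone $N_K$ and projection $\Pi_K$. The starting point is $0\in K$.

**Definition 2.1.** Let $L,M,R>0$. A game belongs to $\mathcal G(L,M,R)$ if $X$ and $Y$ are closed and convex with nonempty interior, $f$ and $g$ are $C^2$ near $K$, and the following hold on $K$:

- (A1) $H\succeq0$;
- (A2) $\|\partial^2_{xx}f\|\le L$ and $\|\partial^2_{yy}g\|\le L$;
- (A3) $\|B(w)-B(w')\|\le M\|w-w'\|$;
- (A4) there is an NE point $w_*$ with $\|w_*\|\le R$.

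By (A1), $F$ is monotone and each loss is convex in its player's variable. The NE points are therefore the zeros of the maximal monotone operator $F+N_K$. We measure accuracy by
$$\operatorname{res}(w)=\operatorname{dist}\big(0,F(w)+N_K(w)\big),$$
which equals $\|F(w)\|$ at interior points.

**Definition 2.2.** A *method* is given $X,Y,L,M,R,\varepsilon$. It adaptively queries points $w\in K$, receives $F(w)$ and $B(w)$, and returns a point of $K$. Computations between queries are not counted.

We use two standard facts [4]. Let $\mathcal A$ be maximal monotone, $\xi\in\mathcal Au$, and $J=(I+\mathcal A/\lambda)^{-1}$ with $\lambda>0$. Both $J$ and $I-J$ are nonexpansive, and $J(u+\xi/\lambda)=u$. Hence
$$\|w-Jw\|\le\|w-u\|+\|\xi\|/\lambda\quad\text{for all }w.\tag{2.1}$$
If $\mathcal A$ is also $\alpha$-strongly monotone, it has a unique zero $w^\circ$, and
$$\|u-w^\circ\|\le\|\xi\|/\alpha.\tag{2.2}$$

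For $c=(x_c,y_c)\in K$ and $\bar c\in K$, define the *frozen model*
$$\tilde F(w)=\begin{pmatrix}\partial_xf(x,y_c)\\ \partial_yg(x_c,y)\end{pmatrix}+B(\bar c)(w-c).$$
Once $B(\bar c)$ is known, a value of $\tilde F$ costs two evaluations of $F$.

**Lemma 2.3.** *Assume (A1)–(A3). Let $D=\{w\in K:\|w-c\|\le r\}$ and $\beta=M(2r+\|c-\bar c\|)$. On $D$, we have $\|\tilde F-F\|\le\beta r$, and $\tilde F(w)-A(\bar c)(w-c)$ is the gradient of a function whose Hessian $\Sigma$ satisfies $-\beta I\preceq\Sigma\preceq(2L+\beta)I$.*

*Proof.* By (A3), the map
$$x\mapsto\partial_xf(x,y)-\partial_xf(x,y_c)=\int_0^1\partial^2_{xy}f\big(x,y_c+t(y-y_c)\big)(y-y_c)\,dt$$
is $M\|y-y_c\|$-Lipschitz. Thus $\|\partial^2_{xx}f(x,y)-\partial^2_{xx}f(x,y_c)\|\le Mr$ on $D$, and likewise for $g$. It follows that the Jacobian of $\tilde F$ differs from $H(w)$ by at most $Mr+M\|w-\bar c\|\le\beta$. Since $\tilde F(c)=F(c)$, the first claim follows.

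The function in the second claim is
$$f(x,y_c)+g(x_c,y)+\tfrac12\langle B(\bar c)(w-c),w-c\rangle.$$
Its Hessian $\Sigma$ is the symmetric part of the Jacobian of $\tilde F$, so $\Sigma\succeq-\beta I$ by (A1). Let $\Sigma_0\preceq LI$ be the block diagonal part of $\Sigma$. Conjugation by $\operatorname{diag}(I,-I)$ gives $2\Sigma_0-\Sigma\succeq-\beta I$, which yields the upper bound. ∎

## 3 The ASGA method

The method consists of a local step, a resolvent routine built from it, and an outer proximal iteration.

**The local step.** Let $G$ be such that $G-F$ is a known affine map with linear part $\alpha I$, where $\alpha>0$. Given $c,r,\bar c$, take $D$ and $\tilde F$ as in Lemma 2.3, and set
$$\tilde G=\tilde F+(G-F),\qquad A=A(\bar c),\qquad \bar L=2L+2\alpha,\qquad t=\big\lceil40\sqrt{1+L/\alpha}\,\big\rceil.$$
A *sweep* starts from $z_0=u_0\in D$. For $k=1,\dots,t$, with $\theta_k=2/(k+1)$ and $\eta_k=k/(2\bar L)$, it computes
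$$\begin{aligned}
s_k&=(1-\theta_k)z_{k-1}+\theta_ku_{k-1},\\
u_k&=\Pi_D\Big(u_{k-1}-\eta_k\big[\tilde G(s_k)+A(u_k-s_k)\big]\Big),\\
z_k&=(1-\theta_k)z_{k-1}+\theta_ku_k,
\end{aligned}\tag{3.1}$$
and it returns $z_t$. We define $\operatorname{Loc}(G,c,r,\bar c)$ as the result of two consecutive sweeps, the first of which starts at $c$.

The equation for $u_k$ is an affine variational inequality with the strongly monotone matrix $I+\eta_kA$. It has a unique solution, and finding it requires no further query. If the constraint is inactive, then
$$u_k=u_{k-1}-\eta_k(I+\eta_kA)^{-1}\big[\tilde G(s_k)+A(u_{k-1}-s_k)\big].$$
To first order in $\eta_k$, the inverse matrix is the SGA correction $I-\eta_kA$.

**The resolvent routine.** The routine $\operatorname{Res}(G,c,\delta)$ computes $c^+=\operatorname{Loc}(G,c,\delta,c)$. If $\|c^+-c\|<\delta/2$, it returns $c^+$. Otherwise it replaces $c$ by $c^+$ and repeats.

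**A stage.** For $\nu>0$, put
$$h_\nu=\max\{1,(800MR/\nu)^{2/5}\},\qquad\lambda=h_\nu\nu,\qquad\delta=Rh_\nu^{-3/2}.$$
These choices ensure that
$$800M\delta\le\lambda,\qquad\lambda\delta\le\nu R.\tag{3.2}$$
Let $G^w(z)=F(z)+\nu z+\lambda(z-w)$. Starting from $w_{-1}=w_0\in K$, the stage computes
$$w_{k+1}=\operatorname{Res}\big(G^{w_k},\Pi_K(2w_k-w_{k-1}),\delta\big),\qquad0\le k<\lceil6h_\nu\rceil,$$
and returns its last iterate.

**The complete method.**

1. Put $\nu_0=\varepsilon/(32R)$, and let $j_*\ge0$ be the least integer with $h_{2^{j_*}\nu_0}=1$. Starting from $0$, run consecutive stages with $\nu=2^{j_*}\nu_0,\dots,2\nu_0,\nu_0$. Call the result $\bar w$, and keep the parameters $\nu,\lambda,\delta$ of the last stage.
2. Put $G_0=G^{\bar w}$, $c_0=\operatorname{Res}(G_0,\bar w,\delta)$ and $\delta_i=40^{-i}\delta$. Let $i_*\ge0$ be the least integer with $4^{i_*}\lambda\ge2L$. For $i=1,\dots,i_*$, put
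$$G_i=G_{i-1}+4^i\lambda(\,\cdot-c_{i-1}),\qquad c_i=\operatorname{Loc}(G_i,c_{i-1},\delta_{i-1},c_0).$$
3. Let $\alpha I$ be the linear part of $G_{i_*}-F$. Return the zero $\hat w$ of $\hat G+N_K$, where
$$\hat G(w)=G_{i_*}(c_{i_*})+\big(\alpha I+B(c_0)\big)(w-c_{i_*}).$$

## 4 Convergence analysis of the ASGA method

Throughout this section the game belongs to $\mathcal G(L,M,R)$. We first show that a local step either locates the zero of $G+N_K$ or reduces the squared distance to it by a fixed amount.

**Lemma 4.1.** *Let $\alpha\ge400\beta$, with $\beta$ as in Lemma 2.3. Let $w^\circ$ be the zero of $G+N_K$, and let $c^+=\operatorname{Loc}(G,c,r,\bar c)$.*

*(a) If $\|c-w^\circ\|\le r$ or $\|c^+-c\|<r/2$, then $\|c^+-w^\circ\|\le r/40$.*

*(b) If $\|c^+-c\|\ge r/2$, then $\|c^+-w^\circ\|^2\le\|c-w^\circ\|^2-r^2/6$.*

*Proof.* Let $w_D$ be the zero of $G+N_D$. Since the centre $c$ of the ball belongs to $K$, the sum rule for normal cones gives $\gamma\ge0$ such that
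$$\gamma(c-w_D)\in G(w_D)+N_K(w_D),\qquad\gamma\big(r-\|c-w_D\|\big)=0.\tag{4.1}$$
For $w\in D$, the inequality $\|w-c\|\le r$ then yields
$$\langle G(w_D),w-w_D\rangle\ge\gamma\langle c-w_D,w-w_D\rangle\ge\tfrac\gamma2\|w-w_D\|^2.$$

By Lemma 2.3, $\tilde G(w)+A(w_D-w)=\nabla\psi(w)$ for a function $\psi$ with $\frac\alpha2I\preceq\nabla^2\psi\preceq\bar LI$ on $D$. We normalize $\psi(w_D)=0$. Since $\|\nabla\psi(w_D)-G(w_D)\|\le\beta r$,
$$\psi(w)\ge\tfrac{\alpha+\gamma}4\|w-w_D\|^2-\beta r\|w-w_D\|,\qquad w\in D.\tag{4.2}$$

Consider one sweep. Antisymmetry gives $\langle A(u_k-w_D),u_k-w_D\rangle=0$. Testing the projection in (3.1) with $w_D$, we therefore obtain
$$2\eta_k\langle\nabla\psi(s_k),u_k-w_D\rangle\le\|u_{k-1}-w_D\|^2-\|u_k-w_D\|^2-\|u_k-u_{k-1}\|^2.$$
Since $z_k-s_k=\theta_k(u_k-u_{k-1})$, smoothness and convexity of $\psi$ give
$$\psi(z_k)\le(1-\theta_k)\psi(z_{k-1})+\theta_k\langle\nabla\psi(s_k),u_k-w_D\rangle+\tfrac{\bar L\theta_k^2}2\|u_k-u_{k-1}\|^2.$$
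We combine these inequalities, use $\bar L\theta_k\eta_k\le1$, multiply by $k(k+1)$ and sum. The result is
$$t(t+1)\psi(z_t)\le2\bar L\|z_0-w_D\|^2.$$
Put $\omega=\alpha/(\alpha+\gamma)\in(0,1]$. Inserting (4.2) and solving the quadratic inequality, we find
$$\|z_t-w_D\|\le\frac{4\omega\beta r}\alpha+\frac{\sqrt{8\omega\bar L/\alpha}}t\|z_0-w_D\|\le\frac{\omega r}{100}+\frac{\sqrt\omega}{10}\|z_0-w_D\|.$$
The first sweep starts within $r$ of $w_D$ and ends within $0.11\sqrt\omega\,r$ of it. After the second sweep,
$$\|c^+-w_D\|\le\omega r/40.\tag{4.3}$$

If $\|c-w^\circ\|\le r$, then $w^\circ\in D$ and so $w_D=w^\circ$. If $\|c^+-c\|<r/2$, then $\|w_D-c\|<r$, so $\gamma=0$ and again $w_D=w^\circ$. This proves (a).

For (b), strong monotonicity and (4.1) give
$$\gamma\langle c-w_D,w_D-w^\circ\rangle\ge\alpha\|w_D-w^\circ\|^2.$$
Consequently $\omega\|w_D-w^\circ\|\le r$ and $\|w_D-w^\circ\|^2\le\|c-w^\circ\|^2-\|c-w_D\|^2$. Both statements also hold if $\gamma=0$, because then $w_D=w^\circ$. By (4.3), we have $\|c-w_D\|\ge19r/40$, and hence
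$$\|c^+-w^\circ\|^2\le\|c-w^\circ\|^2-\Big(\frac{19r}{40}\Big)^2+\frac{r^2}{20}+\frac{r^2}{1600}\le\|c-w^\circ\|^2-\frac{r^2}6.\qquad∎$$

In every call of $\operatorname{Res}$, we have $\beta=2M\delta$ and $\alpha\ge\lambda$. By (3.2), Lemma 4.1 applies. Thus $\operatorname{Res}(G,c,\delta)$ returns a point within $\delta/40$ of $w^\circ$, and its number of local steps is at most
$$1+6\|c-w^\circ\|^2/\delta^2.\tag{4.4}$$

Next, we show that extrapolation keeps this number bounded on average. In a stage, let $\mathcal A_\nu=F+N_K+\nu I$ and $J=(I+\mathcal A_\nu/\lambda)^{-1}$. Then $Jw$ is the zero of $G^w+N_K$. The zero $w_\nu$ of $\mathcal A_\nu$ is a resolvent of $F+N_K$ evaluated at $0$, so $\|w_\nu\|\le R$ by (2.1).

**Lemma 4.2.** *Suppose that a stage starts with $\|w_0-Jw_0\|\le6R/h_\nu$. Then it makes $O(h_\nu)$ local steps, and its result $\bar w$ satisfies*
$$\|\bar w-J\bar w\|\le R/h_\nu,\qquad\|J\bar w\|\le2R.\tag{4.5}$$
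*The hypothesis holds in every stage of the ASGA method.*

*Proof.* Define
$$v_k=Jw_k-w_k,\qquad e_k=w_{k+1}-Jw_k,\qquad d_k=Jw_k-(2w_k-w_{k-1}).$$
Then $\|e_k\|\le\delta/40$, $d_0=v_0$, and $d_{k+1}=v_{k+1}-v_k-e_k$. Moreover, $-\lambda v_k\in\mathcal A_\nu(Jw_k)$ and $Jw_{k+1}-Jw_k=v_{k+1}+e_k$. Strong monotonicity gives
$$\langle v_k-v_{k+1},v_{k+1}+e_k\rangle\ge h_\nu^{-1}\|v_{k+1}+e_k\|^2.$$
Expanding $\|v_k\|^2$ around $v_{k+1}$, we get
$$\|v_k\|^2\ge\|v_{k+1}\|^2+2h_\nu^{-1}\|v_{k+1}+e_k\|^2+\|d_{k+1}+2e_k\|^2-\|e_k\|^2.$$
Applying $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ twice yields
$$(1+h_\nu^{-1})\|v_{k+1}\|^2+\tfrac12\|d_{k+1}\|^2\le\|v_k\|^2+\tfrac7{1600}\delta^2.\tag{4.6}$$

We have $(1+h_\nu^{-1})^{h_\nu}\ge2$ and $h_\nu\delta^2=R^2/h_\nu^2$. Iterating (4.6) therefore gives
$$\|\bar w-J\bar w\|^2\le\Big(\frac{36}{64}+\frac7{1600}\Big)\frac{R^2}{h_\nu^2}\le\frac{R^2}{h_\nu^2}.$$
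Thus $\mathcal A_\nu(J\bar w)$ contains a vector $\xi$ with $\|\xi\|\le\nu R$. By (2.2), $\|J\bar w-w_\nu\|\le R$, which completes (4.5).

Summing (4.6) gives $\sum_k\|d_k\|^2=O(h_\nu\delta^2)$. Projection onto $K$ does not increase the distance to $Jw_k\in K$. Hence (4.4) bounds the number of local steps by $O(h_\nu)$.

It remains to check the hypothesis. In the first stage, $h_\nu=1$ and $w_0=0$, so it follows from (2.1) with $u=w_\nu$. Now let primes denote the stage with $\nu'=\nu/2$, so that $h_{\nu'}\le2h_\nu$. The vector $\xi-\nu'J\bar w$ belongs to $\mathcal A_{\nu'}(J\bar w)$ and has norm at most $4\nu'R$. By (2.1),
$$\|\bar w-J'\bar w\|\le R/h_\nu+4R/h_{\nu'}\le6R/h_{\nu'}.\qquad∎$$

The point $J\bar w$ has a small residual, but it is known only approximately. Steps 2 and 3 produce a computed point with a small residual.

**Lemma 4.3.** *The output satisfies $\operatorname{res}(\hat w)\le31\nu_0R$. Steps 2 and 3 use $O(h_{\nu_0})$ evaluations of $B$ and $O\big(h_{\nu_0}(1+\sqrt{L/\lambda})\big)$ evaluations of $F$.*

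*Proof.* From $\|c_{i+1}-c_i\|\le\delta_i$, induction gives
$$\|c_i-c_0\|+2\delta_i\le2\delta,\qquad\|c_{i_*}-c_i\|+3\delta_{i_*}\le3\delta_i,\qquad0\le i\le i_*.\tag{4.7}$$
In particular, $\beta\le2M\delta$ in every local step, so Lemma 4.1 applies.

Let $u_i$ be the zero of $G_i+N_K$. We claim that $\|c_i-u_i\|\le\delta_i$. This holds for $u_0=J\bar w$. The point $u_i$ is a resolvent of $G_{i-1}+N_K$ evaluated at $c_{i-1}$. Hence (2.1) gives
$$\|c_{i-1}-u_i\|\le\|c_{i-1}-u_{i-1}\|\le\delta_{i-1},$$
and Lemma 4.1(a) completes the induction.

In Step 3, we have $\max\{2L,\lambda\}\le\alpha\le2\cdot4^{i_*}\lambda$. By (A1) and (A2), $B(c_0)\succeq-LI$, so $\hat G$ is $\alpha/2$-strongly monotone. On the convex set of $w\in K$ with $\|w-c_0\|\le3\delta$, we have $\|H(w)-B(c_0)\|\le L+3M\delta\le\alpha$. On this set, therefore,
$$\|G_{i_*}(w)-\hat G(w)\|\le\alpha\|w-c_{i_*}\|.\tag{4.8}$$
Using (4.8) at $u_{i_*}$ and (2.2) for $\hat G+N_K$, we obtain $\|\hat w-u_{i_*}\|\le2\delta_{i_*}$. By (4.7), $\|\hat w-c_i\|\le3\delta_i$ for all $i$, and so $\|\hat w-J\bar w\|\le4\delta$.

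Now (4.8) at $\hat w$ shows that $G_{i_*}(\hat w)+N_K(\hat w)$ contains a vector of norm at most $3\alpha\delta_{i_*}\le6\lambda\delta$. Removing the regularization terms and using (3.2) and (4.5), we get
$$\begin{aligned}\operatorname{res}(\hat w)&\le6\lambda\delta+\sum_{i=1}^{i_*}3\cdot4^i\lambda\delta_{i-1}+\lambda\|\hat w-\bar w\|+\nu_0\|\hat w\|\\&\le(6+14+5+6)\,\nu_0R.\end{aligned}$$

By (4.4) and (4.5), computing $c_0$ takes $O(h_{\nu_0})$ local steps. The remaining steps use only the matrix $B(c_0)$. Their number of evaluations of $F$ is
$$1+\sum_{i=1}^{i_*}O\big(1+2^{-i}\sqrt{L/\lambda}\big)=O\big(1+\sqrt{L/\lambda}\big).\qquad∎$$

**Theorem 4.4.** *For every game in $\mathcal G(L,M,R)$ and every $\varepsilon>0$, the ASGA method returns $\hat w\in K$ with $\operatorname{res}(\hat w)\le\varepsilon$. With $\kappa$ and $h$ as in (1.1), it uses $O(h)$ evaluations of $B$ and $O(h+\sqrt{\kappa h})$ evaluations of $F$.*

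*Proof.* The residual bound follows from Lemma 4.3. By Lemma 4.2, a stage uses $O(h_\nu)$ evaluations of $B$ and
$$O\big(h_\nu(1+\sqrt{L/\lambda})\big)=O\big(h_\nu+\sqrt{Lh_\nu/\nu}\big)$$
evaluations of $F$. For $\nu=2^j\nu_0$ with $j<j_*$, we have $h_\nu=2^{-2j/5}h_{\nu_0}$, while $h_\nu=1$ for $j=j_*$. Summing over the stages and adding Steps 2 and 3 changes the bounds for $\nu=\nu_0$ only by a constant factor. Finally, $h_{\nu_0}=O(h)$ and $L/\nu_0=32\kappa$. ∎

**Corollary 4.5.** *Suppose in addition that $H\succeq\mu I$ on $K$, with $\mu>0$ known, and let $\varepsilon\le\mu R/2$. The restarted ASGA method reaches residual $\varepsilon$ with*
$$O\left(\Big(\frac{MR}\mu\Big)^{2/5}+\sqrt{\frac L\mu}\,\Big[\Big(\frac{MR}\mu\Big)^{1/5}+\log\frac{\mu R}\varepsilon\Big]\right)$$
*queries.*

*Proof.* In round $j\ge0$, apply Theorem 4.4 from the current point with radius $R_j=2^{-j}R$ and target $\mu R_j/2$. By (2.2), the result lies within $R_{j+1}$ of $w_*$. In this round, $\kappa=2L/\mu\ge2$ and $Q=2^{1-j}MR/\mu$. Summing over $\lceil\log_2(\mu R/\varepsilon)\rceil$ rounds proves the claim. ∎

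Each additional digit thus costs $O(\sqrt{L/\mu})$ queries, as in accelerated convex minimization, however large the antisymmetric interaction is.

## 5 Optimality of the ASGA method

The hard game is zero-sum and consists of $p$ links in series. Each link couples an input $u\in\mathbb R^2$ to an output $v\in\mathbb R^2$. The first coordinates belong to the minimizing player and the second coordinates to the maximizing player. While $v$ is near zero, the link exerts no force from $u$ on $v$. A method can then find $v$ only by traversing a quadratic chain of length $\ell$, which forces $p\ell$ queries in total.

**Lemma 5.1.** *There are constants $\sigma\ge1$, $k_0\ge10$ and a function $\Psi\in C^3(\mathbb R^2\times\mathbb R^2)$, with bounded second and third derivatives, having the following properties.*

*(a) The function $\Psi(u,v)+\frac{k_0}2\big[(u_1-v_1)^2-(u_2-v_2)^2\big]$ is convex in $(u_1,v_1)$ and concave in $(u_2,v_2)$.*

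*(b) If $|v_1|,|v_2|\le1/(8\sigma)$, then $\Psi(u,v)=\Psi_0(u)+\frac\sigma2(v_1^2-v_2^2)$, where $\Psi_0(u)=0$ for $\|u\|\le1/2$.*

*(c) $(\partial_{u_1}+\partial_{v_1}-\partial_{u_2}-\partial_{v_2})\Psi\le(v_1+v_2)-(u_1+u_2)+4$ everywhere.*

*(d) At $u=v=(E,E)$ with $E\ge8$, the gradient of $\Psi-(u_1v_2-u_2v_1)$ does not depend on $E$.*

*Proof.* **Construction.** For $d\in\mathbb R^2$, let $\rho(d)=\rho_0(\|d\|)$, where $\rho_0$ is smooth and convex, equals $1$ on $[0,1/2]$, and is the identity on $[3/2,\infty)$. Then $\rho\ge\max\{1,\|d\|\}$ and $0\le\rho_0'\le1$. Put
$$W(d)=2\rho(d)(d_2-d_1),\qquad a=-\partial_1W-d_2,\qquad b=\partial_2W-d_1.$$
Since $d_1(d_1-d_2)\ge-\|d\|^2/4$, we have
$$-\partial_1W=2\rho+2\rho_0'(\|d\|)\frac{d_1(d_1-d_2)}{\|d\|}\ge\frac32\rho,$$
where the second term is zero near $d=0$. Likewise $\partial_2W\ge\frac32\rho$. Thus $a,b\ge\rho/2$. By homogeneity for large $d$, the derivatives of order $j\le5$ are $O(\rho^{2-j})$ for $W$ and $O(\rho^{1-j})$ for $a$ and $b$.

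Fix $\theta\in C^3(\mathbb R)$ with $\theta(0)=0$, $\theta''>0$ on $(-\infty,2)$, and
$$\theta'(s)=\begin{cases}s,&s\le-3,\\ s-1,&|s|\le1/2,\\ -\frac14\max\{2-s,0\}^3,&s\ge1.\end{cases}$$
Fix also a smooth function $\zeta$ that is supported in $[-1/2,1/2]$ and equals $1$ on $[-1/4,1/4]$. For a constant $\sigma$ chosen below, define
$$\Gamma(t,a)=\frac{a^2}\sigma\,\theta\Big(\frac{\sigma t}a\Big),\qquad s_1=\frac{\sigma v_1}{a(d)},\qquad s_2=\frac{\sigma v_2}{b(d)},$$
and
$$\begin{aligned}
Z(v,d)&=\zeta(s_1)\zeta(s_2)\big[W(d+v)-W(d)-\langle\nabla W(d),v\rangle\big],\\
P(v,d)&=W(d)+\Gamma(v_1,a(d))-\Gamma(v_2,b(d))+Z(v,d),\\
\Psi(u,v)&=u_1v_2-u_2v_1+2(u_1-u_2)+P(v,u-v).
\end{aligned}$$
Derivatives of $Z$ and $P$ below treat $v$ and $d$ as independent variables.

**Derivative bounds.** The function $\vartheta(s)=2\theta(s)-s\theta'(s)$ is constant on each side of $[-3,2]$. It satisfies $(\vartheta')^2\le C\theta''$: on $[-3,1]$ because $\theta''$ is bounded below, and on $[1,2]$ by the formula for $\theta'$. With $s=\sigma t/a$,
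$$\Gamma_{tt}=\sigma\theta''(s),\qquad\Gamma_{ta}=\vartheta'(s),\qquad\Gamma_a=\frac a\sigma\vartheta(s),\qquad\Gamma_{aa}=\frac{\vartheta(s)-s\vartheta'(s)}\sigma.$$
The third derivatives of $\Gamma$ are $O(\sigma^2/a)$. For fixed $\sigma$, the chain rule shows that both $\Gamma$-terms in $P$ have bounded second and third derivatives.

On the support of $Z$, we have $\|v\|\le C\rho/\sigma$. For large $\sigma$, this implies $\rho(d+tv)\ge\rho(d)/2$ for $0\le t\le1$. The bracket in $Z$ equals
$$\int_0^1(1-t)\langle\nabla^2W(d+tv)v,v\rangle\,dt,$$
so its derivatives of order $j\le3$ are $O((\rho/\sigma)^{2-j})$. Those of the cutoff factor are $O((\sigma/\rho)^j)$. Hence the second derivatives of $Z$ are bounded *independently of $\sigma$*, and its third derivatives are $O(\sigma)$.

**Property (a).** The derivatives of $Z$ vanish unless $|s_1|\le1/2$, in which case $\theta''(s_1)=1$. We can therefore fix $\sigma$ so large that
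$$P_{v_1v_1}=\sigma\theta''(s_1)+Z_{v_1v_1}\ge\theta''(s_1).$$
We also have
$$P_{v_1d_1}^2=\big(\vartheta'(s_1)\,\partial_1a+Z_{v_1d_1}\big)^2\le C\theta''(s_1),\qquad|P_{d_1d_1}|\le C.$$
For $k_0\ge\max\{10,2C\}$, the Hessian of $P+\frac{k_0}2d_1^2$ in $(v_1,d_1)$ is thus positive semidefinite. The same argument applies to $-P+\frac{k_0}2d_2^2$ in $(v_2,d_2)$. The other terms of $\Psi$ are affine in each player's variables, which proves (a).

**Property (b).** Here $|s_1|,|s_2|\le1/4$. Both cutoffs equal $1$, and $\Gamma(t,a)=\frac\sigma2t^2-at$ in both $\Gamma$-terms. With $d=u-v$, we have $u_1v_2-u_2v_1=d_1v_2-d_2v_1$, so
$$\Psi=W(u)+2(u_1-u_2)+\tfrac\sigma2(v_1^2-v_2^2)-v_1\big(d_2+a+\partial_1W(d)\big)+v_2\big(d_1+b-\partial_2W(d)\big).$$
The last two terms vanish by the definitions of $a$ and $b$. This proves (b), with $\Psi_0(u)=2(\rho(u)-1)(u_2-u_1)$.

**Properties (c) and (d).** As a function of $v_1$, $P$ is convex and is constant for $s_1\ge2$. Hence $P_{v_1}\le0$, and similarly $P_{v_2}\ge0$. The left side of (c) equals its right side plus $P_{v_1}-P_{v_2}$, which proves (c). Finally, $a(0)=b(0)=2$. Near the points in (d), we therefore have $s_1,s_2>2$, and $P$ depends only on $d$. ∎

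We now connect the links. Let $p,\ell\ge1$ be integers, $T=p\ell$, and
$$E=E_0p,\qquad\varrho=E_0\sqrt p,$$
where $E_0\ge8$ is an absolute constant chosen below. For $x=(x_0,\dots,x_T)$, put $\xi_j=x_j$ if $\ell$ divides $j$, and $\xi_j=\sqrt\ell\,x_j$ otherwise. With $z_i=(x_{i\ell},y_{i\ell})$, define
$$\begin{aligned}q(x)&=\frac{k_0\ell}2\sum_{j=1}^T(\xi_j-\xi_{j-1})^2+\frac12(\xi_0-2E)^2+\frac12\xi_T^2,\\ \varphi(x,y)&=q(x)-q(y)+\sum_{i=1}^p\Psi(z_{i-1},z_i).\end{aligned}$$
For small $Q$ we also need an *uncoupled variant*. In it, $p=1$, the term $\Psi$ is omitted, and the last two terms of $q$ are replaced by $-2E\xi_0+\xi_T^2$. In both cases, let $\Phi=(\partial_x\varphi,-\partial_y\varphi)$.

**Lemma 5.2.** *For a suitable $E_0$, both variants have the following properties.*

*(a) $\varphi$ is convex–concave. Its Hessian has norm at most $C\ell^2$ and is $C$-Lipschitz.*

*(b) There is a point $z^\circ$ with $\|z^\circ\|\le3p\varrho$ and $\|\Phi(z^\circ)\|\le\varrho/8-1$.*

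*(c) If $|x_T|,|y_T|\le1$, then $\|\Phi(x,y)\|\ge\varrho+1$.*

*Proof.* By the Cauchy–Schwarz inequality, the quadratic form
$$\ell\sum_{j=(i-1)\ell+1}^{i\ell}(\xi_j-\xi_{j-1})^2-(x_{i\ell}-x_{(i-1)\ell})^2$$
is nonnegative, hence convex. Together with Lemma 5.1(a), this gives convexity–concavity. The Hessian of $q$ is constant and has norm $O(\ell^2)$. The links with even $i$ involve disjoint variables, as do those with odd $i$. Their sum therefore has second and third derivatives bounded independently of $p$. This proves (a).

Let $e$ be the vector with all $\xi_j=1$, so that $\|(e,e)\|^2\le6p$. Take $z^\circ=E(e,e)$. At this point, the chain terms have zero gradient. The gradients of the bilinear terms cancel each other at $z_1,\dots,z_{p-1}$, and cancel those of the last two terms of $q$ at $z_0$ and $z_p$. By Lemma 5.1(d), at most $2p+2$ entries remain, each bounded independently of $E$. Hence $\|\Phi(z^\circ)\|\le C_1\sqrt p$, and (b) holds with $E_0=8(C_1+1)$.

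The chain terms are invariant under translation along $e$. Summing Lemma 5.1(c) over the links, we obtain
$$\langle\Phi(x,y),(e,e)\rangle\le2(x_T+y_T)+4p-4E.\tag{5.1}$$
Under the hypothesis of (c), the right side is at most $-3E$. Thus $\|\Phi\|\ge3E/\sqrt{6p}\ge\varrho+1$.

In the uncoupled variant, (a) is immediate, and (5.1) holds without the term $4p$. The function $q$ is minimized at $\xi_j=E+(2E/k_0)(1-j/\ell)$. This gives a zero of $\Phi$ of norm at most $1.2\sqrt6\,E\le3\varrho$. ∎

**Theorem 5.3.** *There is an absolute constant $C_0$ with the following property. Let $L,M,R,\varepsilon>0$ satisfy $\kappa\ge C_0$, and let*
$$N\le\frac1{C_0}\min\big\{\kappa,\sqrt{\kappa h}\big\}.$$
*Let $m=n$ be sufficiently large, and let $X=Y$ be the ball of radius $3R$ about $0$.*

*(a) For every deterministic method with at most $N$ queries, there is a zero-sum game in $\mathcal G(L,M,R)$, whose whole Hessian $H$ is $M$-Lipschitz, on which the output has residual greater than $\varepsilon$. The same holds for $X=Y=\mathbb R^n$.*

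*(b) For every randomized method with at most $N$ queries, there is a zero-sum game in $\mathcal G(L,M,R)$ on which the output has residual greater than $\varepsilon$ with probability at least $3/4$. This holds even if queries return all of $H$.*

*In both cases, queries may also return the values of the losses, and the games satisfy $\|H\|\le L$ and $H\succeq(\varepsilon/R)I$.*

*Proof.* We first work with
$$\nu=\frac1{48p},\qquad\varepsilon_0=\frac\varrho4,\qquad R_0=\frac{\varepsilon_0}\nu,$$
and show that $T$ queries do not suffice for residual $\varepsilon_0$. The strategy sets are balls of radius $3R_0$ or, in (a), possibly the whole space.

**Embedding.** Let $U,V$ be $n\times(T+1)$ matrices with orthonormal columns $U_j,V_j$, $0\le j\le T$. Let $\pi$ be a convex function with $\|\nabla\pi\|\le1/2$ and $\|\nabla^2\pi\|\le C\ell^2$, and let $0\le\Lambda\le C\ell^2$. Put $g=-f$ and
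$$\begin{aligned}f(x,y)={}&\varphi(U^Tx,V^Ty)+\pi(U^Tx)-\pi(V^Ty)\\&+\frac\Lambda2\big(\|x-UU^Tx\|^2-\|y-VV^Ty\|^2\big)+\frac\nu2\big(\|x\|^2-\|y\|^2\big).\end{aligned}$$
Then $H\succeq\nu I$ and $\|H\|\le C\ell^2$. The mixed part $B$ is $C$-Lipschitz, and so is $H$ if $\pi=0$.

Let $w^\circ$ be the image of $z^\circ$ under $(U,V)$. By Lemma 5.2(b), $\|F(w^\circ)-\nu w^\circ\|\le\varrho/8$. By (2.2), the zero $w_*$ of $F$ satisfies
$$\nu\|w_*\|\le2\nu\|w^\circ\|+\varrho/8\le\varrho/4,$$
that is, $\|w_*\|\le R_0$.

Suppose that $\operatorname{res}(w)\le\varepsilon_0$. Then $\|w\|\le2R_0$ by (2.2). Thus $w$ is an interior point and $\|F(w)-\nu w\|\le3\varrho/4$. Comparing this with Lemma 5.2(c), we conclude that
$$|\langle U_T,x\rangle|\le1\ \text{ and }\ |\langle V_T,y\rangle|\le1\quad\Longrightarrow\quad\operatorname{res}(w)>\varepsilon_0.\tag{5.2}$$

We may assume that the method makes exactly $T$ queries. Denote them by $(x^t,y^t)$, $0\le t<T$, and denote the output by $(x^T,y^T)$; here the superscripts are indices.

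**Deterministic methods.** Take $\pi=0$ and $\Lambda=0$. Consider a point whose coordinates $x_j,y_j$ vanish for all $j\ge t$. By Lemma 5.1(b) and the tridiagonal form of $q$, the gradient of $\varphi$ there is supported on the indices $j\le t$. Its mixed block is supported on rows and columns with index less than $t$.

After seeing $x^t$, choose the unit vector $U_t$ orthogonal to $U_0,\dots,U_{t-1}$ and $x^0,\dots,x^t$. Choose $V_t$ in the same way. This is possible if $n\ge2T+2$. The answer to query $t$ is then determined by the columns already chosen, so all answers agree with the final game. The output is orthogonal to the last columns, and (5.2) applies.

**Randomized methods.** Let $\chi$ be a smooth convex function with $\chi(s)=s^2/2$ for $|s|\le\eta$, $\chi''\le1$ and $|\chi'|\le2\eta$. For $1\le j\le T$, put
$$\Lambda_j=\begin{cases}4k_0\ell^2,&\ell\nmid j,\\ 4k_0\ell+\sigma,&\ell\mid j,\ j<T,\\ 2k_0\ell+\sigma+1,&j=T.\end{cases}$$
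In the uncoupled variant, put $\Lambda_T=2k_0\ell+2$ instead. Take $\Lambda=\max_j\Lambda_j$ and
$$\pi(x)=k_0\ell\sum_{j=1}^T\chi(\xi_j+\xi_{j-1})+\sum_{j=1}^T(\Lambda-\Lambda_j)\chi(x_j).$$
Choose $\eta>0$ so small that $\|\nabla\pi\|\le1/2$, and set $\eta'=\min\{\eta/(2\sqrt\ell),1/(8\sigma)\}$.

Consider the open set on which $|x_j|,|y_j|<\eta'$ for all $j\ge t$. For $j>t$, the $j$th chain term of $q$ and the corresponding term of $\pi$ add up to $k_0\ell(\xi_j^2+\xi_{j-1}^2)$. By Lemma 5.1(b) and the choice of $\Lambda_j$, the coordinates with $j>t$ enter $\varphi(x,y)+\pi(x)-\pi(y)$ only through
$$\frac\Lambda2\sum_{j>t}(x_j^2-y_j^2).$$
After embedding, this cancels the dependence of the $\Lambda$-term of $f$ on the columns with $j>t$. Hence, on the open set
$$\mathcal O_t=\big\{(x,y):|\langle U_j,x\rangle|,|\langle V_j,y\rangle|<\eta'\text{ for all }j\ge t\big\},$$
$f$ coincides with a function $f_t$ determined by the columns $0,\dots,t$.

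Draw $U$ and $V$ independently and uniformly. Consider the auxiliary run in which query $t$ is answered using $f_t$. Its point $(x^t,y^t)$ depends only on the method's random seed and the columns with index less than $t$. Conditionally on these, each $U_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Therefore
$$\mathbb E\langle U_j,x^t\rangle^2\le\frac{9R_0^2}{n-T},$$
and the same holds for $V_j$.

For large $n$, Markov's inequality and a union bound show that, with probability at least $3/4$, $(x^t,y^t)\in\mathcal O_t$ for all $t\le T$. On this event, induction on $t$ shows that the true run equals the auxiliary run, and (5.2) applies. By averaging, there is a fixed pair $(U,V)$ on which the method fails with probability at least $3/4$.

**Scaling.** Replace $f(w)$ by $\frac{\varepsilon R}{\varepsilon_0R_0}f(R_0w/R)$. This changes $R_0,\varepsilon_0,\nu$ into $R,\varepsilon,\varepsilon/R$. We have $R_0/\varepsilon_0=48p$ and $R_0=12E_0p^{3/2}$. For an absolute constant $C_2$, the bound on $\|H\|$ and the Lipschitz bound thus become, respectively,
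$$C_2\,p\ell^2\,\frac\varepsilon R\qquad\text{and}\qquad C_2\,p^{5/2}\,\frac\varepsilon{R^2}.$$
Assume $\kappa\ge C_2$. If $Q\ge C_2$, choose
$$p=\Big\lfloor\min\big\{(Q/C_2)^{2/5},\kappa/C_2\big\}\Big\rfloor,\qquad\ell=\Big\lfloor\sqrt{\kappa/(C_2p)}\Big\rfloor.$$
The two bounds are then at most $L$ and $M$. If $Q<C_2$, use the uncoupled variant with the same formula for $\ell$. In that case $h=O(1)$ and $B=0$, and $H$ is constant in (a). In both cases,
$$T=p\ell\ge\tfrac12\sqrt{\kappa p/C_2}\ge\frac1{C_0}\min\big\{\kappa,\sqrt{\kappa h}\big\}$$
for a sufficiently large $C_0\ge C_2$. ∎

**Remark 5.4.** In large dimension, deterministic methods that evaluate only $F$ need $\Omega(LR/\varepsilon)$ evaluations on unconstrained biaffine zero-sum games with $\|H\|\le L$ [18]. These games belong to $\mathcal G(L,M,R)$ for every $M$. Their diagonal blocks vanish, and products of $B$ or $B^T$ with a vector are obtained from gradient differences. The bound therefore covers methods that see the players' own Hessians, matrix-free implementations of SGA, and LRSGA with any initial matrices fixed independently of the game. None of these attains the rate of Theorem 4.4.

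**Corollary 5.5.** *If $\kappa\ge\max\{C_0,h\}$, then the query complexity of $\mathcal G(L,M,R)$, in the worst case over all dimensions, is*
$$\Theta\left(\sqrt{\frac{LR}\varepsilon}\,\Big[1+\Big(\frac{MR^2}\varepsilon\Big)^{1/5}\Big]\right).$$
*This holds for deterministic methods and for randomized methods with success probability at least $1/2$, and it is unchanged on the subclass of zero-sum games. For deterministic methods, it is also unchanged if the whole Hessian is required to be $M$-Lipschitz.*

*Proof.* Since $h\le\kappa$, the bounds of Theorems 4.4 and 5.3 are both of order $\sqrt{\kappa h}$. ∎

For fixed $L,M,R$, the hypothesis holds for all sufficiently small $\varepsilon$.

## 6 Conclusions

For monotone two-player games with bounded own Hessians and Lipschitz mixed derivatives, the optimal dimension-independent residual after $N$ queries is of order $N^{-10/7}$. The ASGA method attains this order for general-sum games with convex constraints, and zero-sum games already show that it cannot be improved. Mixed derivatives thus give a polynomial gain over the first-order rate $N^{-1}$. In large dimension, no deterministic scheme that approximates them from gradients retains this gain in the worst case.

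## 7 Future Work

Our randomized lower bound uses games whose diagonal blocks need not be $M$-Lipschitz. We leave open whether randomization helps when the whole Hessian is $M$-Lipschitz. The two bounds do not match when $h$ is much larger than $\kappa$, and we have not shown that the number of evaluations of $B$ is minimal. Finally, the method needs $L$, $M$ and $R$, and its constants were not optimized. An adaptive version and a numerical study that includes the cost of the affine subproblems remain to be developed.

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.

[2] K. Antonakopoulos and S. J. Wright. Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213.

[3] D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls and T. Graepel. The mechanics of $n$-player differentiable games. ICML, 2018.

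[4] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[6] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

[7] L. Chen and J. Wei. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009.

[8] Y. Chen, G. Lan and Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.* 165, 2017.

[9] R. Jiang and A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626.

[10] G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

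[11] J. Lee, E. K. Ryu and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105.

[12] H. Li, Y. Tian, J. Zhang and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.

[13] Y. Li, H. Zhang, C. Zhang, W. Wu, C. Zheng, C. Fang, H. Li and Z. Lin. Near-optimal higher-order oracle complexity for convex–concave minimax optimization. arXiv:2609.28246.

[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] F. Schäfer and A. Anandkumar. Competitive gradient descent. NeurIPS, 2019.

[16] N. Vater, K. R. Foglia, V. Colao and A. Borzì. A low-rank symplectic gradient adjustment method for computing Nash equilibria. arXiv:2510.25716.

[17] Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. NeurIPS, 2020.

[18] T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. ICML, 2021.

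[19] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462.

[20] Optimal oracle complexity of saddle-point problems with nonlinear coupling. Preprint, arXiv:2612.50851.
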